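# Error Estimation for Orthogonal Random Features via a Central Limit Theorem for Random Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features are often sampled along orthogonal directions, since this tends to improve accuracy. The resulting dependence places them outside the existing theory of bootstrap error estimation. This paper proves a high-dimensional central limit theorem for averages over random orthonormal frames. It applies to $p$ arbitrary measurable integrands that are sub-exponential and have limiting variances bounded below. For $s$ samples in $\mathbb R^d$, its rate is $(\log^9(sp)/\min\{s,d\})^{1/4}$. The limit shows that orthogonality removes an explicit fraction of the variance in the degree-two spherical harmonics, and has no other effect. From this we derive a bootstrap for the entrywise kernel error that has asymptotically exact coverage when the dimension and the pilot size exceed a power of a logarithm of the problem size. For Fourier features, the guarantee holds for every radial kernel and every dataset. We also show that structured orthogonal features for the Gaussian kernel, built from three Hadamard transforms, have the same leading variance as Haar features. For data of moderate radius and up to $d^{3/2}$ features in complete blocks, they have asymptotically the same entrywise error distribution as well.

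## 1 INTRODUCTION

Random Fourier features (RFF) replace a large kernel matrix with an average of random rank-one matrices (Rahimi and Recht, 2007). A widely used refinement is to make the sampled frequencies mutually orthogonal. This leads to *orthogonal random features* (ORF) and to their fast Hadamard-based variant, SORF (Yu et al., 2016). The same device appears in angular kernels and in attention models (Choromanski et al., 2017, 2021).

A user of any of these methods would like to know how large the error is. Yao, Erichson and Lopes (2023) showed that for independent features, the entrywise error can be estimated by resampling the features. Their guarantee places no restriction on the dataset. They identified dependence among the features as a limitation of the result, because the required central limit theorem was unavailable.

Orthogonality is a strong form of dependence. A basis of $\mathbb R^d$ satisfies about $d^2/2$ constraints, and its last vector is determined up to sign by the others. When a single basis is used, there are no independent replicates. The variance of ORF is known for particular kernels, but to our knowledge the distribution of its error has not been determined. For SORF, Yu et al. left even the variance as an open question.

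**Contributions.**

1. We prove a central limit theorem for random orthonormal frames in high dimensions, with an explicit covariance (Theorem 1). The integrands must be sub-exponential with nondegenerate limiting variances. They need no smoothness or structure, and there may be $\exp(\min\{s,d\}^c)$ of them.
2. We give a bootstrap that forecasts the entrywise error of ORF from a small pilot (Theorem 2). Under the same kind of conditions, its coverage is asymptotically exact, while that of ordinary resampling is conservative.
3. For the Gaussian kernel, we show that SORF matches the leading variance of ORF. It also matches the entrywise error distribution when the radius of the data and the number of complete blocks are moderate (Theorem 3).

### 1.1 Preliminaries on orthogonal features

**Random frames.** Let $d\ge3$. Let $\theta_1,\theta_2,\dots$ list the columns of a sequence of independent Haar orthogonal $d\times d$ matrices. Each matrix is called a *block*. Let $\omega_1,\omega_2,\dots$ be i.i.d. marks, independent of the blocks. We write $(\theta,\omega)$ for a generic pair, so that $\theta$ is uniform on the unit sphere.

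**ORF.** Take $\omega_i=(\varrho_i,U_i)$, where $\varrho_i\geq 0$ is a radius. Put $W_i=\varrho_i\theta_i$ and $Z_i(x)=\phi(\langle W_i,x\rangle,U_i)$ for a measurable function $\phi$. For fixed points $x_1,\dots,x_n\in\mathbb R^d$, define
$$
\mathsf K_{jj'}=\mathbf E[Z_1(x_j)Z_1(x_{j'})],\qquad \widetilde{\mathsf K}_{jj'}=\frac1s\sum_{i=1}^sZ_i(x_j)Z_i(x_{j'}).
$$
*Fourier features* correspond to $\phi(t,u)=\sqrt2\cos(t+u)$, with $U_i$ uniform on $[0,2\pi]$ and independent of $\varrho_i$. By Bochner's theorem, they represent every continuous radial kernel with $k(0,0)=1$.

**SORF.** Let $d$ be a power of two, and let $H$ be the orthogonal Walsh–Hadamard matrix. For the Gaussian kernel $e^{-\|x-x'\|^2/2}$, SORF uses Fourier features whose frequencies $W_i$ are the rows of independent copies of
$$
\sqrt d\,HD_3HD_2HD_1 .
$$
Here $D_1,D_2,D_3$ are independent diagonal matrices of uniform random signs.

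### 1.2 Formalizing the error estimation problem

Error is measured by $\|\widetilde{\mathsf K}-\mathsf K\|_\infty=\max_{j,j'}|\widetilde{\mathsf K}_{jj'}-\mathsf K_{jj'}|$. The user has computed a pilot consisting of the first $s_0\le s$ features. The goal is to compute from the pilot a number $\tilde\varepsilon_{1-\alpha}$ such that
$$
\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le\tilde\varepsilon_{1-\alpha}
$$
holds with probability close to $1-\alpha$, where $\widetilde{\mathsf K}$ uses all $s$ features.

### 1.3 Related work

Variance formulas for ORF are given by Yu et al. (2016), Choromanski et al. (2018), and Demni and Kadri (2023). Lin et al. (2020) obtain tail bounds for certain functions of one projection by using negative dependence. The triple Hadamard product was used earlier for hashing by Andoni et al. (2015). Mahabadi et al. (2026) note that SORF lacks a tail bound comparable to those for other fast feature maps. Bootstrap guarantees for sketching, such as those of Lopes et al. (2019) and Narahara et al. (2026), assume independent rows.

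In probability theory, Goldstein et al. (2017) prove a law of large numbers for arbitrary functions averaged over a random basis. Theorem 1 is the corresponding central limit theorem. Gaussian limits for special statistics of Haar matrices, such as linear ones, are well known (Meckes, 2008). A close analogue of our result is Owen's (1992) theorem for Latin hypercube sampling, where the additive part of the integrand disappears and can be estimated by regression.

Several ideas in the proofs are borrowed. Lemma B.2 adapts the harmonic-analytic argument of Klartag and Regev (2011). The smoothing method, and the theorem for independent vectors, are from Chernozhukov et al. (2017, 2022). The analysis of SORF combines second-order Poincaré inequalities (Chatterjee, 2009), discrete integration by parts (Nourdin et al., 2010), and Stein kernels for maxima (Fang and Koike, 2021).

**Notation.** For a square-integrable function $f(\theta,\omega)$, let $\Pi f$ be its orthogonal projection onto the degree-two harmonics $\{\theta^\top A\theta:\operatorname{tr}A=0\}$. Writing $s=md+t$ with $0\le t<d$, define
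$$
\gamma_s=1-\frac{t(d-t)}{sd}.
$$
Thus $\gamma_s=s/d$ for $s\le d$, and $\gamma_s=1$ when $d$ divides $s$. We write $a\wedge b=\min\{a,b\}$.

## 2 METHOD

A traceless quadratic form sums to zero over every orthonormal basis. Hence a complete block integrates $\Pi f$ without error. Theorem 1 shows that the remaining part $f-\Pi f$ behaves as if the sample were independent. A bootstrap should therefore remove a suitable multiple of $\Pi f$ before it resamples.

The range of $\Pi$ has dimension about $d^2/2$, which is too large to fit from a pilot. However, each kernel entry depends on $\theta$ through only two projections. By symmetry, its component $\Pi f$ is a quadratic in those two projections, and so a regression with four coefficients suffices.

**Algorithm 1. (Error estimation for orthogonal features)**

---

**Input:** A target size $s$, an integer $N$, a level $\alpha$, and the pilot values $Z_i(x_j)$ and $a_{ij}=\langle\theta_i,x_j\rangle$ for $i\le s_0$ and $j\le n$. For SORF, take $\theta_i=W_i/\sqrt d$.

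**Set** $\kappa=1-\sqrt{1-\gamma_s}$.

**For** each pair $(j,j')$:

- Let $y_i=Z_i(x_j)Z_i(x_{j'})$ for $i\le s_0$, and let $\bar y$ be their average.
- Let $\hat y_i$ be the fitted values from least squares regression of $y_i$ on $(1,\ a_{ij}^2,\ a_{ij}a_{ij'},\ a_{ij'}^2)$.
- Put $e_{i,jj'}=(y_i-\bar y)-\kappa(\hat y_i-\bar y)$.

**For** $l=1,\dots,N$ **do in parallel:** Draw i.i.d. standard normal variables $g_1,\dots,g_{s_0}$, and compute
$$
\varepsilon_l^\star=\frac1{\sqrt{s_0s}}\max_{j,j'}\Big|\sum_{i=1}^{s_0}g_i\,e_{i,jj'}\Big|.
$$

**Return:** The empirical $(1-\alpha)$-quantile $\tilde\varepsilon_{1-\alpha}$ of $\varepsilon_1^\star,\dots,\varepsilon_N^\star$.

---

## 3 COMPUTATIONAL EFFICIENCY

Algorithm 1 uses only two $n\times s_0$ arrays and never evaluates the kernel. Its cost is $O(Nn^2s_0)$, which is the same order as a direct implementation of ordinary resampling in the entrywise norm. The pairs can be processed one at a time, so no $n\times n$ matrix is stored.

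Extrapolation differs from the independent case, because the limiting covariance depends on $s$ through $\gamma_s$. The algorithm accounts for this by choosing $\kappa$ according to the target size. In particular, a pilot with $s_0\ll d$ can predict the benefit of a complete block, even though the pilot itself gains almost nothing from orthogonality.

## 4 THEORY

Throughout, $s\geq s_0\ge2$ and $N\ge2$. For a vector $f=(f_1,\dots,f_p)$ of functions of $(\theta,\omega)$, define
$$
\Sigma=\operatorname{cov}(f)-\gamma_s\operatorname{cov}(\Pi f).\tag{4.1}
$$

**Theorem 1.** *Let $f_1,\dots,f_p$ be measurable, with $\mathbf Ef_j=0$, $\mathbf Ee^{|f_j|/B}\le2$, and $\Sigma_{jj}\ge\sigma^2>0$ for all $j$. Let $G\sim N(0,\Sigma)$. Then for every hyperrectangle $A\subset\mathbb R^p$,*
$$
\bigg|\mathbf P\Big(\frac1{\sqrt s}\sum_{i=1}^sf(\theta_i,\omega_i)\in A\Big)-\mathbf P(G\in A)\bigg|\le C\Big(\frac{\log^9(sp)}{s\wedge d}\Big)^{1/4},
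$$
*where $C$ depends only on $B/\sigma$.*

**Assumptions for kernel approximation.** Let $\Sigma$ be the matrix (4.1) for the functions $f_{jj'}=Z(x_j)Z(x_{j'})-\mathsf K_{jj'}$. Assume that $\mathbf Ee^{Z(x_j)^2/B}\le2$ for all $j$, and that the diagonal entries of $\Sigma$ are at least $\sigma^2$. If all maxima are restricted to a fixed set of pairs, the second condition is needed only for those pairs.

For Fourier features, both conditions hold with absolute constants for every radial kernel and dataset. Indeed,
$$
Z(x)Z(x')=\cos\langle W,x-x'\rangle+\cos(\langle W,x+x'\rangle+2U).\tag{4.2}
$$
The last term has variance $1/2$, as observed by Yao et al. (2023). It is also orthogonal to all functions of $(\theta,\varrho)$, so $\Pi$ does not affect it.

**Theorem 2.** *Suppose these assumptions hold for ORF, and let*
$$
\Delta=\Big(\frac{\log^9(sn)}{s_0\wedge d}\Big)^{1/4}+\Big(\frac{\log N}N\Big)^{1/2}.
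$$
*There is a constant $C$, depending only on $B/\sigma$, such that the following hold for every $\alpha\in(0,1)$.*

*(a) The output of Algorithm 1 satisfies*
$$
\Big|\mathbf P\big(\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le\tilde\varepsilon_{1-\alpha}\big)-(1-\alpha)\Big|\le C\Delta .
$$

*(b) The estimate of Yao et al. (2023), obtained by resampling the pilot with replacement and multiplying by $\sqrt{s_0/s}$, has coverage at least $1-\alpha-C\Delta$.*

*(c) If $\widetilde{\mathsf K}^{\rm iid}$ is built from $s$ independent features, then for all $t$,*
$$
\mathbf P(\|\widetilde{\mathsf K}-\mathsf K\|_\infty\le t)\ge\mathbf P(\|\widetilde{\mathsf K}^{\rm iid}-\mathsf K\|_\infty\le t)-C\Big(\frac{\log^9(sn)}{s\wedge d}\Big)^{1/4}.
$$

**Theorem 3.** *Consider SORF for the Gaussian kernel. All constants below are absolute.*

*(a) For every $v\in\mathbb R^d$, with $z=\|v\|$,*
$$
\mathbf E\Big(\frac1d\sum_{i=1}^d\cos\langle W_i,v\rangle-e^{-z^2/2}\Big)^2=\frac{e^{-z^2}}d\Big(\cosh z^2-1-\frac{z^4}2\Big)+O\Big(\frac{(1+z)^8\log^4d}{d^2}\Big).
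$$

*(b) Suppose that $\max_j\|x_j\|\le R$ with $R\ge1$, that $d$ divides $s$, and that $s\le d^{3/2}$. Then the distribution functions of $\|\widetilde{\mathsf K}-\mathsf K\|_\infty$ under SORF and under ORF differ uniformly by at most $CR^4(\log^{11}(sn)/d)^{1/4}$.*

*(c) Under the conditions of (b), parts (a) and (b) of Theorem 2 hold for SORF, with the first term of $\Delta$ replaced by $R^4(\log^{11}(sn)/(s_0\wedge d))^{1/4}$.*

**Remarks.** The exponent $1/4$ is the same as in the theorem of Yao et al. for independent features, although the powers of the logarithm are larger. We do not claim that these rates are optimal. The bounds require $d$ to be large, which covers the case of one or a few blocks, where resampling whole blocks is not an option. The leading term in Theorem 3(a) is the known variance of ORF. Some upper limit on $s$ is unavoidable in Theorem 3(b), because SORF is biased.

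## 5 EXAMPLES

The following examples are analytical. We report no numerical experiments.

**Gaussian kernel.** For two points at a fixed distance $z$, the diagonal entry of $\Sigma$ is
$$
\tfrac12+e^{-z^2}\big(\cosh z^2-1-\gamma_sz^4/2\big)+o(1)\qquad\text{as }d\to\infty .
$$
Ordinary resampling estimates the same expression with $\gamma_s$ replaced by zero.

**Angular kernel.** For the discontinuous features $Z(x)=\operatorname{sign}\langle\theta,x\rangle$ and two points at angle $\vartheta$, the diagonal entry is $\frac4{\pi^2}\big(\vartheta(\pi-\vartheta)-\gamma_s\sin^2\vartheta\big)+o(1)$. Hence Theorem 2 applies to any set of pairs whose angles stay away from $0$ and $\pi$.

**Two Hadamard transforms are insufficient.** Suppose one factor $HD$ is removed from SORF, and $v$ has exactly two nonzero coordinates, both equal to $z/\sqrt2$. Then the leading term in Theorem 3(a) doubles. This is verified after Lemma D.1.

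## 6 CONCLUSION

In high dimensions, sampling complete orthonormal bases has the same effect on the error distribution as using all degree-two harmonics as exact control variates. This description leads to a small correction of the bootstrap for the entrywise error. Under the restrictions of Theorem 3, the same correction works for SORF. Extensions to the operator norm and to nonlinear learning tasks are left for future work.

---

# Supplementary Material

Appendix A collects tools for Gaussian approximation. Appendices B, C, and D prove Theorems 1, 2, and 3.

## A Tools for Gaussian approximation

**Conventions.** In Theorems 1 and 2 we rescale so that $\sigma=1$, and constants hidden in $\lesssim$ may depend on $B$. Put $L=\log(sp)$, with $p=n^2$ in the kernel setting. We may assume that the bound being proved is below a small constant, since otherwise it is trivial.

A bound holds *with high probability* (w.h.p.) if, for every fixed $A$, its constant can be chosen so that it fails with probability at most $(sp)^{-A}$. Polynomially many such bounds therefore hold simultaneously w.h.p.

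Write $M_y(x)=\max_j(x_j-y_j)$ and
$$
\mathcal D(V,V')=\sup_y\big|\mathbf P(M_y(V)\le0)-\mathbf P(M_y(V')\le0)\big|.
$$
Replacing $V$ by $(V,-V)$ reduces statements about hyperrectangles to statements about $\mathcal D$.

Let $G$ be a centered Gaussian vector whose variances are bounded below by a constant. We use the following facts from Chernozhukov et al. (2017, 2022).

- **(T1)** (Nazarov's inequality.) $\mathbf P(|M_y(G)|\le\delta)\lesssim\delta\sqrt L$.
- **(T2)** For each $y$ and $\delta>0$, there is a smooth $\varphi_y$ with values in $[0,1]$ that equals $1$ on $\{M_y\le0\}$ and $0$ on $\{M_y\ge2\delta\}$. For $1\le k\le4$, the absolute values of its $k$th partial derivatives sum to $O(L^{k-1}/\delta^k)$. It is obtained by applying a cutoff to the soft maximum.
- **(T3)** Let $X_1,\dots,X_s$ be independent centered vectors, with $\mathbf Ee^{|X_{ij}|/b}\le2$ for some $b\ge1$. Suppose that $\frac1s\sum_i\mathbf EX_{ij}^2\gtrsim1$ and $\frac1s\sum_i\mathbf EX_{ij}^4\lesssim b^2$. Then $s^{-1/2}\sum_iX_i$ is within $\mathcal D$-distance $O((b^2L^5/s)^{1/4})$ of the Gaussian vector with the same covariance.
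- **(T4)** If $G'$ is centered Gaussian and its covariance differs from that of $G$ by at most $\eta$ entrywise, then $\mathcal D(G,G')\lesssim L\sqrt\eta$.

**Lemma A.1.** *Let $\mathcal V$ be a family of random vectors, and put $\pi=\sup_{y}\sup_{V\in\mathcal V}\mathbf P(|M_y(V)|\le4\delta)$. Suppose that*
$$
|\mathbf E\varphi_y(V)-\mathbf E\varphi_y(G)|\le\pi/4+b
$$
*for all $y$ and all $V\in\mathcal V$. Then $\sup_{V\in\mathcal V}\mathcal D(V,G)\lesssim\delta\sqrt L+b$.*

*Proof.* Call the last supremum $\rho$. By (T1), $\pi\le2\rho+C\delta\sqrt L$. By (T1) and (T2), $\rho\le\pi/4+b+C\delta\sqrt L$. Substitute the first inequality into the second. ∎

## B Proof of Theorem 1

We reveal the vectors of each block one at a time. Given the past, the next vector is uniform on the unit sphere of a random subspace. For a subspace $E$ and a function $g(\theta,\omega)$, let $m_g(E)$ be the mean of $g$ when $\theta$ is uniform on the unit sphere of $E$ and $\omega$ is an independent mark.

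The first lemma shows that $m_g(E)$ is within about $k^{-1/2}$ of $\mathbf Eg$ when $\dim E=k$. The second improves this to about $k^{-1}$ when $\Pi g=0$. That improvement makes the conditional means negligible after summing over a block.

**Lemma B.1.** *Suppose $\mathbf E\exp(|g|^{1/a}/C)\le2$ for some $a\in\{1,2,3\}$. Put $\eta_k=1\wedge\sqrt{L/(k\wedge s)}$. For each $k\le s$, w.h.p.*
$$
\Big|\frac1k\sum_{i\le k}g(\theta_i,\omega_i)-\mathbf Eg\Big|\lesssim L^a\eta_k .
$$
*If $E$ is a uniformly random subspace of dimension $k\le d$, then $|m_g(E)-\mathbf Eg|\lesssim L^a\eta_k$ w.h.p.*

*Proof.* The Brascamp–Lieb inequality on the orthogonal group (Barthe et al., 2011) states that nonnegative functions $h_i$ on the sphere satisfy
$$
\mathbf E\prod_{i\le d}h_i(\theta_i)\le\prod_{i\le d}\|h_i\|_{L^2}.
$$
Suppose first that $g$ is centered and $|g|\le M$. Integrating out the marks, and using Hoeffding's lemma and the independence of blocks, gives
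$$
\mathbf E\exp\Big(u\sum_{i\le k}g(\theta_i,\omega_i)\Big)\le(\mathbf Ee^{2ug})^{k/2}\le e^{ku^2M^2}.
$$
For $k\le d$, the variable $k\,m_g(E)$ is the conditional mean of this sum given $E=\operatorname{span}(\theta_1,\dots,\theta_k)$. By Jensen's inequality, it obeys the same bound. Both deviations are therefore $O(M(1\wedge\sqrt{L/k}))$ w.h.p.

In general, truncate $g$ at $M=(C'L)^a$. By increasing $C'$, the $L^1$ norm of the discarded part can be made smaller than any fixed negative power of $sp$. Markov's inequality then controls its contribution. ∎

**Lemma B.2.** *Let $g\in L^2$ satisfy $\mathbf Eg=0$ and $\Pi g=0$. Let $q\ge4$, and let $E$ be a uniformly random subspace of dimension $k\ge C_0q^3$, where $C_0$ is a large absolute constant. Then*
$$
\mathbf P\big(|m_g(E)|>Cq^2\|g\|_{L^2}/k\big)\le2e^{-q}.
$$

*Proof.* After averaging over the mark, we may assume that $g$ is a function on the sphere with $\|g\|_{L^2}\le1$. We may also assume $k<d$. Expand $g=\sum_\ell g_\ell$ in spherical harmonics. Odd degrees do not contribute to $m_g$, and $g_0=g_2=0$.

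*Second moments.* Let $u,u'$ be independent and uniform on the unit sphere of $E$. The Funk–Hecke formula gives
$$
\mathbf Em_g(E)^2=\mathbf E[g(u)g(u')]=\sum_{j\ge2}\lambda_j\|g_{2j}\|_{L^2}^2,\qquad\lambda_j=\mathbf EP_{2j}(\langle u,u'\rangle).
$$
Here $P_{2j}(t)={}_2F_1(-j,j+\frac d2-1;\frac{d-1}2;1-t^2)$ is the normalized Gegenbauer polynomial. The variable $1-\langle u,u'\rangle^2$ has the $\mathrm{Beta}(\frac{k-1}2,\frac12)$ law. Termwise integration and the Pfaff–Saalschütz identity therefore yield
$$
\lambda_j={}_3F_2\Big(-j,\,j+\tfrac d2-1,\,\tfrac{k-1}2;\ \tfrac{d-1}2,\,\tfrac k2;\ 1\Big)=\frac{(\frac12)_j(\frac{d-k}2)_j}{(\frac k2)_j(\frac{d-1}2)_j},
$$
where $(x)_j$ is the rising factorial. In particular, $\lambda_j$ is nonincreasing in $j$, and $\lambda_j\le(2j/k)^j$.

*Low degrees.* Give the Grassmannian the invariant metric whose Laplacian is the sum of squares of the standard rotation generators. Its Ricci curvature is $d-2$ (Besse, 1987, Ch. 7). The map $g\mapsto m_g$ commutes with rotations, so $m_{g_\ell}$ is a Laplace eigenfunction with eigenvalue $\ell(\ell+d-2)$.

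Under a Ricci lower bound $\rho>0$, hypercontractivity gives $\|F\|_{L^q}\le(q-1)^{\mu/(2\rho)}\|F\|_{L^2}$ for an eigenfunction $F$ with eigenvalue $\mu$ (Bakry et al., 2014, Ch. 5). Put $J=\lceil q\rceil$. Since $d\ge C_0q^3$, for $2\le j\le J$ we obtain
$$
\|m_{g_{2j}}\|_{L^q}\le q^{\,j+2j^2/(d-2)}\lambda_j^{1/2}\le2(2jq^2/k)^{j/2}.
$$
For large $C_0$ we have $2jq^2/k\le1/4$ in this range, so these bounds sum to $O(q^2/k)$. By Markov's inequality, the contribution of these degrees is $O(q^2/k)$ with probability at least $1-e^{-q}$.

*High degrees.* The remaining part has second moment at most $\lambda_J\le(2J/k)^J$. It exceeds $q^2/k$ with probability at most $(4J^2/q^4)(2J/k)^{J-2}\le e^{-q}$. ∎

**Concluding the proof of Theorem 1.** Put $r=s\wedge d$ and $\delta=C_1(L^7/r)^{1/4}$, where $C_1$ is a large constant chosen below.

Each $\Pi f_j$ is sub-exponential with norm $O(1)$. To see this, let $h$ be a traceless quadratic form and let $\zeta$ be a standard Gaussian vector. Independence of the radius and direction of $\zeta$, together with Gaussian hypercontractivity, gives
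$$
d\|h\|_{L^q}\le\|h(\zeta)\|_{L^q}\le q\sqrt{d(d+2)}\,\|h\|_{L^2}\qquad(q\ge2).
$$

*Step 1: A martingale.* Consider a block of which $t\le d$ vectors are used, and number them $1,\dots,t$. Let $E_i$ be the orthogonal complement of the first $i-1$ of them. It is a uniformly random subspace of dimension $k_i=d-i+1$.

Put $Q_i=\sum_{l\le i}\Pi f(\theta_l)$. Because $\Pi f$ sums to zero over a basis, $m_{\Pi f}(E_i)=-Q_{i-1}/k_i$. Telescoping $Q_i/(d-i)$ gives
$$
Q_t=\sum_{i\le t}c_i\big(\Pi f(\theta_i)-m_{\Pi f}(E_i)\big),\qquad c_i=\frac{d-t}{d-i}\in[0,1],
$$
where we set $c_i=0$ if $t=d$. Comparison with an integral shows that $\sum_{i\le t}c_i^2=t(d-t)/d+O(1)$.

Now let $i$ run over all $s$ samples, and define
$$
g=f-\Pi f,\qquad h_i=g+c_i\Pi f,\qquad\xi_i=h_i(\theta_i,\omega_i)-m_{h_i}(E_i).
$$
The $\xi_i$ are martingale differences, and
$$
\sum_{i\le s}f(\theta_i,\omega_i)=\sum_{i\le s}\xi_i+\sum_{i\le s}m_g(E_i).\tag{B.1}
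$$

*Step 2: The conditional means are negligible.* Fix a coordinate of $g$ and a block, and let $T$ be the sum of $m_g(E_i)$ over the block. Apply Lemma B.1 when $k_i\lesssim L^3$. Otherwise, apply Lemma B.2 with $q$ a large multiple of $L$. Since $\sum_i1/k_i\le1+\log s$ within a block, w.h.p.
$$
|T|\lesssim\sum_{k\lesssim L^3}\frac{L^{3/2}}{\sqrt k}+\sum_i\frac{L^2}{k_i}\lesssim L^3 .
$$
The variables $T$ from different blocks are independent and centered, with $L^2$ norms $O(s)$. Truncating them at $CL^3$ therefore changes their means negligibly. Hoeffding's inequality over the $\lceil s/d\rceil$ blocks then shows that, w.h.p.,
$$
\Big\|\frac1{\sqrt s}\sum_{i\le s}m_g(E_i)\Big\|_\infty\lesssim\frac{L^{7/2}}{\sqrt r}\lesssim\delta.\tag{B.2}
$$

*Step 3: Comparison with an independent sum.* Let $\xi_i'=h_i(\theta_i',\omega_i')$, where the pairs $(\theta_i',\omega_i')$ are i.i.d. copies of $(\theta,\omega)$, independent of everything else. Define
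$$
V_i=s^{-1/2}\Big(\sum_{l\le i}\xi_l+\sum_{l>i}\xi_l'\Big),\qquad0\le i\le s.
$$
By Step 1, the covariance of $V_0$ is within $O(1/s)$ of $\Sigma$ entrywise. Facts (T3) and (T4) give $\mathcal D(V_0,G)\lesssim(L^5/s)^{1/4}$. Together with (T1), this gives $|\mathbf E\varphi_y(V_0)-\mathbf E\varphi_y(G)|\lesssim\delta\sqrt L$.

Apply Lemma B.1 to all products of at most three coordinates of $h_i$. It follows that, w.h.p., the conditional second and third mixed moments of $\xi_i$ given the past differ from those of $\xi_i'$ by $O(L^2\eta_{k_i})$ and $O(L^3\eta_{k_i})$, respectively. Also, $\|\xi_i\|_\infty$ and $\|\xi_i'\|_\infty$ are $O(L)$ w.h.p., which is at most $\delta\sqrt s$.

Expand $\varphi_y(V_i)$ and $\varphi_y(V_{i-1})$ to third order about $V_i-\xi_i/\sqrt s$, and condition on the past and on $(\xi_l')_{l>i}$. The first-order terms vanish. On the event just described, every derivative in these expansions, including those in the remainders, is zero unless $|M_y(V_i)|\le4\delta$. By Cauchy–Schwarz, the exceptional events contribute $O(1/s)$ in total.

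Let $\pi$ be as in Lemma A.1 for the family $\{V_i\}$. Summing over the replacements, and using $\frac1s\sum_i\eta_{k_i}\lesssim\sqrt{L/r}$, we obtain
$$
|\mathbf E\varphi_y(V_i)-\mathbf E\varphi_y(V_0)|\lesssim\pi\Big(\frac{L^{7/2}}{\delta^2\sqrt r}+\frac{L^{11/2}}{\delta^3r}+\frac{L^7}{\delta^4r}\Big)+\frac1s .
$$
For large $C_1$, the coefficient of $\pi$, including the hidden constant, is at most $1/4$. Lemma A.1 gives $\mathcal D(V_s,G)\lesssim\delta\sqrt L$. By (B.1), (B.2), and (T1), the same bound holds for $s^{-1/2}\sum_if(\theta_i,\omega_i)$. Since $\delta\sqrt L\asymp(L^9/r)^{1/4}$, the proof is complete. ∎

## C Proof of Theorem 2

**The population regression.** Fix a pair $(j,j')$, and let $S$ be the span of $x_j$ and $x_{j'}$. The function $f_{jj'}$ is invariant under orthogonal maps that fix $S$ pointwise, and hence so is $\Pi f_{jj'}$. The matrix of this quadratic form is therefore block diagonal, and scalar on $S^\perp$. Consequently, $\Pi f_{jj'}$ lies in the span of the four regressors in Algorithm 1. Those regressors contain only harmonics of degrees $0$ and $2$, so the population fit is exactly $\mathsf K_{jj'}+\Pi f_{jj'}$.

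Fitted values do not depend on the basis of regressors. Let $t_1,t_2$ be the coordinates of $\sqrt d\,\theta$ along an orthonormal basis of $S$. We use the regressors
$$
1,\qquad t_1t_2,\qquad(t_1^2-1)/\sqrt2,\qquad(t_2^2-1)/\sqrt2,\tag{C.1}
$$
omitting those that are undefined when $\dim S<2$. They are sub-exponential, and their population Gram matrix is $I+O(1/d)$.

**The sample regression.** Let $\mathcal G$ consist of all the functions $f_{jj'}$ and all the functions (C.1). By Lemma B.1, w.h.p.
$$
\max_{g,g'\in\mathcal G}\Big|\frac1{s_0}\sum_{i\le s_0}(gg')(\theta_i,\omega_i)-\mathbf E[gg']\Big|\le\eta,\tag{C.2}
$$
with $\eta\asymp L^{5/2}/\sqrt{s_0}$.

On this event, the sample Gram matrices are well conditioned, and every fitted coefficient is within $O(\eta)$ of its population value. Hence $e_{i,jj'}$ is a linear combination of at most five members of $\mathcal G$, whose coefficients are within $O(\eta)$ of those of $f_{jj'}-\kappa\Pi f_{jj'}$. A second use of (C.2) shows that $\frac1{s_0}\sum_ie_ie_i^\top$ is entrywise within $O(\eta)$ of
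$$
\operatorname{cov}(f-\kappa\Pi f)=\operatorname{cov}(f)-(2\kappa-\kappa^2)\operatorname{cov}(\Pi f)=\Sigma .
$$

**Part (a).** Let $F$ be the continuous distribution function of $\|G\|_\infty/\sqrt s$. By (T4), the conditional distribution function of $\varepsilon_1^\star$ is within $O(L\sqrt\eta)$ of $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $\varepsilon_1^\star,\dots,\varepsilon_N^\star$ is then within $C\Delta$ of $F$, with probability at least $1-C\Delta$.

On that event, $\tilde\varepsilon_{1-\alpha}$ lies between the quantiles of $F$ at the levels $1-\alpha\pm2C\Delta$. A level outside $(0,1)$ imposes no constraint. These quantiles are deterministic, so the dependence between the pilot and $\widetilde{\mathsf K}$ is immaterial. Theorem 1 shows that the distribution function of $\|\widetilde{\mathsf K}-\mathsf K\|_\infty$ is within $C\Delta$ of $F$, which proves (a).

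**Parts (b) and (c).** Let $G_0\sim N(0,\operatorname{cov}(f))$. Since $\operatorname{cov}(f)-\Sigma$ is positive semidefinite, Anderson's (1955) inequality gives
$$
\mathbf P(\|G\|_\infty\le t)\ge\mathbf P(\|G_0\|_\infty\le t)\qquad\text{for all }t.
$$
Combining this with Theorem 1 and (T3) proves (c).

For (b), condition on the pilot. The centered resampled summands are then i.i.d. With high probability, they are bounded by $O(L)$, and their covariance is within $O(\eta)$ of $\operatorname{cov}(f)$. Apply (T3) with $b\asymp L$, and then (T4). The law of the rescaled bootstrap variable is within $C\Delta$ of that of $\|G_0\|_\infty/\sqrt s$. The quantile argument from (a), together with Anderson's inequality, proves (b). ∎

## D Proof of Theorem 3

Index coordinates by the group $\mathbb Z_2^{\log_2d}$, so that $\sqrt dH_{ik}=\chi_i(k)$ is a character. Within a block, let $\epsilon$ be the diagonal of $D_3$. For a vector $v$, put $u=HD_2HD_1v$, so that
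$$
\langle W_i,v\rangle=\sum_k\chi_i(k)\epsilon_ku_k .
$$
We use the first two transforms only to make $u$ regular. The Gaussian fluctuations then come from the third transform and the phases.

For fixed $v$ and $v'$, the following bounds hold w.h.p. in every block:
$$
\|u\|_\infty\lesssim\|v\|\sqrt{\frac Ld},\qquad\max_{a\ne0}\Big|\sum_k\chi_a(k)u_ku_k'\Big|\lesssim\|v\|\|v'\|\frac L{\sqrt d}.\tag{D.1}
$$
The first bound is Hoeffding's inequality, and it also holds for $w=HD_1v$. The sum in the second bound equals $\sum_l\nu_l\nu_{l+a}w_lw'_{l+a}$, where $\nu$ is the diagonal of $D_2$. The products $\nu_l\nu_{l+a}$ over the disjoint pairs $\{l,l+a\}$ are independent signs. Hoeffding's inequality thus bounds the sum by $C\sqrt L\|w\|_\infty\|v'\|$.

We condition on $D_1$ and $D_2$ such that (D.1) holds for the polynomially many vectors used below.

**Lemma D.1.** *Suppose that $\|v\|,\|v'\|\lesssim R$ with $R\ge1$, that $R^4L^2/d$ is sufficiently small, and that (D.1) holds. Let $\zeta\sim N(0,I_d)$ and $S(v)=\sum_{i\le d}\cos\langle W_i,v\rangle$. Then*
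$$
\mathbf E_\epsilon\cos\langle W_i,v\rangle=e^{-\|v\|^2/2}+O(R^4L/d),\tag{D.2}
$$
*and*
$$
\frac{\operatorname{cov}_\epsilon(S(v),S(v'))}d=\operatorname{cov}(\cos\langle\zeta,v\rangle,\cos\langle\zeta,v'\rangle)-\frac{\langle v,v'\rangle^2}2e^{-(\|v\|^2+\|v'\|^2)/2}+O\Big(\frac{R^8L^4}d\Big).
$$

*Proof.* The mean is $c(u)=\prod_k\cos u_k$. Since $\sum_ku_k^4\lesssim R^4L/d$, this proves (D.2).

Put $t_k=\operatorname{artanh}(\tan u_k\tan u_k')$, and define $\rho_a=\sum_k\chi_a(k)t_k$ and $\beta=\prod_k\operatorname{sech}t_k$. For a sign $\chi$,
$$
\cos(u_k-\chi u_k')=\cos u_k\cos u_k'\,\operatorname{sech}(t_k)\,e^{\chi t_k}.
$$
Multiplying over $k$, and grouping pairs of rows $(i,i')$ according to $a=i+i'$, gives the exact formula
$$
\frac{\operatorname{cov}_\epsilon(S(v),S(v'))}d=c(u)c(u')\sum_a(\beta\cosh\rho_a-1).\tag{D.3}
$$
The term $a=0$ equals $\frac12c(u+u')+\frac12c(u-u')-c(u)c(u')$. By (D.2), this is the Gaussian covariance up to $O(R^4L/d)$.

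Next, $t_k=u_ku_k'(1+O(R^2L/d))$. It follows that
$$
\rho_0=\langle v,v'\rangle+O(R^4L/d),\qquad\max_{a\ne0}|\rho_a|\lesssim R^2L/\sqrt d,\qquad\|t\|^2\lesssim R^4L/d .
$$
For $a\ne0$, Taylor expansion gives
$$
\beta\cosh\rho_a-1=\tfrac12(\rho_a^2-\|t\|^2)+O(R^8L^4/d^2).
$$
Parseval's identity states that $\sum_a\rho_a^2=d\|t\|^2$. Therefore the terms with $a\ne0$ sum to $-\rho_0^2/2+O(R^8L^4/d)$, and the claim follows. ∎

**Part (a).** Apply Lemma D.1 with $v'=v$, $R=1+z$, and $L=\log d$. Add the squared conditional bias from (D.2), and average over $D_1$ and $D_2$. The failure of (D.1) contributes $O(d^{-2})$. If $R^4L^2/d$ is not small, the assertion is trivial.

For the example with two transforms in Section 5, we have $u=HD_1v$, and $u_k^2=z^2(1\pm\chi_b(k))/d$ for some $b\ne0$. In (D.3), $|\rho_b|=\rho_0\to z^2$, and all other $\rho_a$ vanish. The limit of (D.3) is therefore $2e^{-z^2}(\cosh z^2-1-z^4/2)$, as claimed there.

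**Part (b).** Regard $f_{jj'}$ as a function of $(\zeta,U)$ with $\zeta\sim N(0,I_d)$. Its projection onto the Hermite polynomials of degree two in $\zeta$ is
$$
\Pi^\circ f_{jj'}=-\tfrac12e^{-\|v\|^2/2}\big(\langle\zeta,v\rangle^2-\|v\|^2\big),\qquad v=x_j-x_{j'}.
$$
Let $\Sigma^\circ=\operatorname{cov}(f-\Pi^\circ f)$ and $G^\circ\sim N(0,\Sigma^\circ)$. By (4.2), the diagonal entries of $\Sigma^\circ$ are at least $1/2$.

Replacing $\sqrt d\,\theta=\sqrt d\,\zeta/\|\zeta\|$ by $\zeta$ changes each regressor in (C.1) by $O(d^{-1/2})$ in $L^2$. Hence $\Sigma^\circ$ is within $O(d^{-1/2})$ of the ORF covariance $\Sigma$. By Theorem 1 and (T4), it suffices to compare the SORF error vector $F=\sqrt s(\widetilde{\mathsf K}-\mathsf K)$ with $G^\circ$.

*Step 1: Mean and covariance.* Introduce independent signs $\epsilon_i'$, and add $\pi/2$ to $U_i$ whenever $\epsilon_i'=-1$. This preserves the law of the features, and it multiplies the last term of (4.2) by $\epsilon_i'$. Condition on the original phases. Then $F$ is a function of $2s$ independent signs, which we denote collectively by $x$.

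The terms containing $\epsilon_i'$ are centered. They are uncorrelated across $i$, and uncorrelated with the other terms. For two entries with $v=x_j+x_{j'}$ and $v'=x_l+x_{l'}$, the covariance of their $i$th such terms is
$$
\tfrac12c(u-u')+\tfrac12c(u+u')\cos4U_i .
$$
The second term averages over $i$ to $O(\sqrt{L/s})$, w.h.p. over the phases. We fix phases for which this holds. Lemma D.1 and the condition $s\le d^{3/2}$ then give
$$
\|\mathbf EF\|_\infty\lesssim\frac{R^4L}{d^{1/4}},\qquad\|\operatorname{cov}(F)-\Sigma^\circ\|_\infty\lesssim\frac{R^8L^4}d+\sqrt{\frac Ls}.\tag{D.4}
$$

*Step 2: Discrete derivatives.* From now on, $j$ and $l$ index the $p$ entries of $F$. For a function $\Phi$ of the signs, let $\nabla_k\Phi=\frac12(\Phi|_{x_k=1}-\Phi|_{x_k=-1})$. We use the moment inequality (Boucheron et al., 2005)
$$
\|\Phi-\mathbf E\Phi\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla\Phi\|\,\big\|_{L^q},\qquad q\ge2.\tag{D.5}
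$$

Put $z_i=e^{\mathrm i\langle W_i,v\rangle}$. For distinct coordinates $k,k'$ of $\epsilon$ in the block of row $i$, direct calculation gives
$$
\nabla_kz_i=z_iB_{ik},\qquad\nabla_k\nabla_{k'}z_i=z_iB_{ik}B_{ik'},
$$
where
$$
B_{ik}=\mathrm i\chi_i(k)\sin u_k\cos u_k+\epsilon_k\sin^2u_k .
$$
By (D.1), $\|B\|_{\rm op}\le\sqrt d\,\|u\|_\infty(1+\|u\|)\lesssim\Lambda$, where $\Lambda=R^2\sqrt L$.

Each $F_j$ is, up to an additive constant, a sum of two expressions $s^{-1/2}\operatorname{Re}\sum_ia_iz_i$ with $|a_i|=1$. The Hessian of such an expression in $\epsilon$ is block diagonal. Each block is the off-diagonal part of $s^{-1/2}\operatorname{Re}B^\top\operatorname{diag}(a_iz_i)B$. The mixed derivatives in $(\epsilon',\epsilon)$ form a matrix of norm $O(\Lambda/\sqrt s)$, and the second derivatives in $\epsilon'$ vanish. Thus, at every point of the cube,
$$
\|\nabla F_j\|\lesssim\Lambda,\qquad\|\nabla^2F_j\|_{\rm op}\lesssim\Lambda^2/\sqrt s.\tag{D.6}
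$$

By symmetry, $\mathbf E\nabla_kF_j=0$ for each coordinate of $\epsilon$. For each coordinate of $\epsilon'$, we have $|\nabla_kF_j|\le s^{-1/2}$. Applying (D.5) with $q\asymp L$ therefore gives
$$
\|\nabla_kF_j\|_{L^q}\lesssim\mu,\qquad\mu=R^4L^{3/2}/\sqrt s .
$$

*Step 3: A Stein kernel.* Draw $\rho$ uniformly from $[0,1]$. Given $\rho$, let $\upsilon$ have i.i.d. sign coordinates with mean $\rho$. Define $A_kF(x)=\mathbf E_\upsilon(\nabla_kF)(x\circ\upsilon)$, where $\circ$ is the coordinatewise product. This function does not depend on $x_k$. Checking on monomials shows that
$$
F-\mathbf EF=\sum_kx_kA_kF.\tag{D.7}
$$
By Step 2 and Jensen's inequality, all entries of $\nabla_kF$ and $A_kF$ are $O(\mu)$ w.h.p.

Let $\tau_{jl}=\sum_kA_kF_j\nabla_kF_l$. By (D.7), $\mathbf E\tau=\operatorname{cov}(F)$. For fixed $\upsilon$, the discrete product rule and (D.6) show that the function $\langle(\nabla F_j)(x\circ\upsilon),\nabla F_l(x)\rangle$ has a discrete gradient of norm
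$$
O\Big(\Lambda\cdot\frac{\Lambda^2}{\sqrt s}+\sqrt s\cdot\frac{\Lambda^4}s\Big)=O\Big(\frac{\Lambda^4}{\sqrt s}\Big).
$$
Together with (D.4) and (D.5), this gives, w.h.p.,
$$
\|\tau-\Sigma^\circ\|_\infty\lesssim R^8L^{5/2}/\sqrt d.\tag{D.8}
$$

*Step 4: Interpolation.* Let $\delta=C_1R^4(L^9/d)^{1/4}$. For $t\in[0,1]$, put $V_t=\sqrt t\,(F-\mathbf EF)+\sqrt{1-t}\,G^\circ$, with $G^\circ$ independent of $F$. Write $\varphi=\varphi_y$. By (D.7),
$$
\mathbf E\big[(F_j-\mathbf EF_j)\,\partial_j\varphi(V_t)\big]=\sum_k\mathbf E\big[A_kF_j\,\nabla_k\{\partial_j\varphi(V_t)\}\big].
$$
The quantity $\nabla_k\{\partial_j\varphi(V_t)\}$ is the average of $\sqrt t\sum_l\partial_{jl}\varphi\,\nabla_kF_l$ along the segment joining the values of $V_t$ at $x_k=\pm1$. Replace this average by the average at the two endpoints. By the trapezoid rule, the error involves fourth derivatives of $\varphi$ and three factors of $\sqrt t\,\nabla_kF$.

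Neither $A_kF$ nor $\nabla_kF$ depends on $x_k$, so inside the expectation the endpoint average may be replaced by the value at $V_t$. Gaussian integration by parts now yields
$$
\frac{d}{dt}\mathbf E\varphi(V_t)=\frac12\sum_{j,l}\mathbf E\big[\partial_{jl}\varphi(V_t)(\tau_{jl}-\Sigma^\circ_{jl})\big]+O\Big(\frac{L^3}{\delta^4}\sum_k\mathbf E\big[\|A_kF\|_\infty\|\nabla_kF\|_\infty^3I_k\big]\Big).
$$
Here $I_k$ indicates that the segment meets $\{0\le M_y\le2\delta\}$. With high probability $\|\nabla_kF\|_\infty\le\delta$, in which case $I_k=1$ implies $|M_y(V_t)|\le4\delta$.

Let $\pi$ be as in Lemma A.1 for the family $\{V_t\}$. Integrating in $t$ and using (D.8) gives
$$
|\mathbf E\varphi(V_t)-\mathbf E\varphi(G^\circ)|\lesssim\pi\Big(\frac{R^8L^{7/2}}{\delta^2\sqrt d}+\frac{R^{16}L^9}{\delta^4s}\Big)+\frac1s .
$$
For large $C_1$, Lemma A.1 applies, and $\mathcal D(V_1,G^\circ)\lesssim\delta\sqrt L$. By (D.4), $\|\mathbf EF\|_\infty\lesssim\delta$, so (T1) gives the same bound for $F$. Averaging over the conditioned variables proves (b).

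**Part (c).** By the proof of (b), the argument of Appendix C applies with $G^\circ$ in place of $G$, once we have the analogue of (C.2) with expectations taken under $(\zeta,U)$. We prove this with $\eta\asymp R^3L^3/\sqrt{s_0\wedge d}$.

Each product $gg'$ has the form $\Psi(Y_i,U_i)$, where $Y_i$ lists the projections of $W_i$ onto at most four fixed unit vectors. For $0\le a\le3$, the derivatives of $\Psi$ of order $a$ in $y$ are $O(R^a(1+\|y\|)^4)$. Put $\Xi=\max_i(1+\|Y_i\|)^4$. Hoeffding's inequality gives $\|\Xi\|_{L^q}\lesssim L^2$ for $q\asymp L$. Let $\bar\Psi(y)=\mathbf E\Psi(y,U)$ and $\Phi=\frac1{s_0}\sum_{i\le s_0}\bar\Psi(Y_i)$. There are three errors to bound.

First, condition on the frequencies. Hoeffding's inequality for the phases shows that the sample average of $\Psi$ is within $O(L^{5/2}/\sqrt{s_0})$ of $\Phi$, w.h.p.

Second, $Y_i$ has the same covariance as the corresponding projections of $\zeta$. Replace the signs $\epsilon_k$ one at a time by standard normal variables. By (D.1) and a third-order Taylor bound, this changes $\mathbf E_\epsilon\bar\Psi(Y_i)$ by $O(R^3\sqrt{L/d})$ in total.

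Third, (D.1) and the orthogonality of $H$ show that the ordinary gradient of $\Phi$ in $\epsilon$ has norm $O(R\,\Xi\sqrt{L/s_0})$. By Taylor's theorem, it differs from the discrete gradient by a vector of norm $O(R^2\Xi\sqrt{L/d})$. Hence (D.5) gives $|\Phi-\mathbf E_\epsilon\Phi|\lesssim R^2L^3/\sqrt{s_0\wedge d}$ w.h.p.

These three bounds prove (C.2) with the stated $\eta$. Since $L\sqrt\eta\lesssim R^4(L^{11}/(s_0\wedge d))^{1/4}$, part (c) follows. ∎
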